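\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\define}{\coloneqq}
\newcommand{\free}{\mathrm{free}}
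\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[A McMullen--Shephard bound for matrices]{The sharp rank threshold of nuclear norm minimization and a McMullen--Shephard bound for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines up to which rank nuclear norm minimization can recover all matrices from a proper fraction of their degrees of freedom, when the linear measurements may be designed arbitrarily. For $n\times n$ matrices of rank $\beta n$, the threshold is $\beta^*=0.2763\ldots$. The largest kernel with the null space property (NSP) has dimension $\Theta(n^2)$ for $\beta<\beta^*$, but only $\Theta(n)$ for $\beta^*<\beta<1/2$. The semidefinite NSP has no such transition. The threshold, which we find for every aspect ratio, follows from a general theorem: every space of $p\times q$ matrices of dimension much larger than $p+q$ contains a matrix whose singular values approximately majorize those of a Gaussian matrix. The proof rests on an extremal property of the Marchenko--Pastur law.
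\end{abstract}

\maketitle

\section{Introduction}

Suppose that a real symmetric matrix $X^{(0)}\in\sym^n$ of rank at most $r$ is observed through a linear map $A\colon\sym^n\to\R^m$. The standard way to reconstruct it, see Recht et al.~\cite{RFP}, is to solve
\begin{equation}\label{eq:nuc}
 \min\,\{\norm{X}_* \,:\, A(X)=A(X^{(0)}),\ X\in\sym^n\},
\end{equation}
where the nuclear norm $\norm{X}_*$ is the sum of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. This succeeds for all such $X^{(0)}$ if and only if $A$ has the \emph{null space property} of order $r$:
\begin{equation}\label{eq:NSP}
 \sum_{i\le r}\sigma_i(Y)<\sum_{i>r}\sigma_i(Y)\qquad\text{for all }Y\in\ker A\setminus\{0\}. \tag{$\text{NSP}^*$}
\end{equation}
The same criterion applies to rectangular and complex matrices, see \cite{OH,RXH} and \cite[Theorem~4.40]{FR}. If $X^{(0)}$ is positive semidefinite and the constraint $X\succeq0$ is added to~\eqref{eq:nuc}, the criterion weakens to
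\begin{equation}\label{eq:NSPpsd}
 \tr Y<0\quad\text{for all }Y\in\ker A\setminus\{0\}\text{ with at most $r$ positive eigenvalues.}\tag{$\text{NSP}^*_{\succeq0}$}
\end{equation}

Heuer, Matter, Pfetsch and Theobald~\cite{HMPT} placed these conditions in a common framework and asked how much a positivity constraint helps. The infinite family with which they separate constrained from unconstrained NSPs concerns vectors, and it relies on two facts about polytopes. Cyclic polytopes allow the recovery of all nonnegative $s$-sparse vectors in $\R^n$ from about $2s$ measurements~\cite{DT}. Without signs, a theorem of McMullen and Shephard~\cite{MS} implies that $\ell_1$-minimization fails for some $s$-sparse vector as soon as $s\ge n/3$ and the kernel has dimension two. The second fact is a limitation of the convex program itself, and it holds for \emph{every} measurement map. For further results in this direction see Schneider~\cite{Sch} and Linial and Novik~\cite{LN}.

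Our aim is the corresponding limitation for matrices. The argument for vectors does not carry over. If $n$ is a power of two, anticommuting matrices span subspaces of $\sym^n$ of dimension of order $\log n$ that consist of multiples of orthogonal matrices, see~\cite{ALP}. Such kernels satisfy~\eqref{eq:NSP} for all $r<n/2$. Hence an obstruction can only arise when the dimension of the kernel grows with $n$.

Earlier work is of two kinds. Recht et al.~\cite{RXH} and Oymak and Hassibi~\cite{OH} computed recovery thresholds for \emph{Gaussian} maps. These do not restrict other maps, and in the semidefinite case special maps are far better: the construction of Chen et al.~\cite{Chen}, see also Kech~\cite{Kech}, saves a positive fraction of the measurements whenever $r/n$ stays below $1/2$. The second kind concerns injectivity on matrices of rank $r$, for which a fraction of about $4\beta(1-\beta)$ of all measurements is the relevant number, where $\beta=r/n$, see \cite{ENP,KVW}. These results do not distinguish~\eqref{eq:nuc} from any other decoder. We are not aware of an earlier result excluding that a well-designed map lets~\eqref{eq:nuc} save a positive fraction for every $\beta<1/2$.
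\smallskip

\noindent
\textbf{Main contributions.}
1. We prove that every space of $p\times q$ matrices whose dimension is a large multiple of $p+q$ contains a matrix whose singular values are, up to a small error, at least as unevenly distributed as those of a Gaussian matrix. Nothing else is assumed about the space. See Theorem~\ref{thm:major}.

2. We determine the rank at which nuclear norm minimization stops saving a positive fraction of the measurements, over all linear maps and for every aspect ratio. See Theorem~\ref{thm:threshold}. For square matrices this rank is $\beta^*n$, where
\begin{equation}\label{eq:betastar}
 \beta^*=\frac2\pi\Big(\arcsin 2^{-1/3}-2^{-1/3}\sqrt{1-2^{-2/3}}\Big)=0.2763\ldots.
\end{equation}
Between $\beta^*n$ and $n/2$, the number of measurements that can be saved has order exactly $n$. It is attained by block-diagonal kernels.

3. As a consequence, the optimal numbers of measurements for~\eqref{eq:NSP} and~\eqref{eq:NSPpsd} differ by order $n^2$ when $0.234<\beta<1/2$, see Corollary~\ref{cor:gap}. A second consequence is that the minimum entanglement entropy of a large subspace cannot asymptotically exceed the entropy of a random state, see Example~\ref{ex:page}.
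\smallskip

Section~\ref{sec:general} contains the general theorem and its proof. Section~\ref{sec:threshold} applies it to low-rank recovery and gives the matching constructions. Section~\ref{sec:compare} treats the semidefinite NSP and convex spectral functions, and Section~\ref{sec:conclusion} lists what remains open.
\smallskip

\noindent
\textbf{Notation.}
All subspaces and dimensions are over $\R$, also for complex matrices. We always assume $p\le q$. We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_F$ for the Frobenius norm and $\tr$ for the unnormalized trace. For a square matrix $G$, let $\re G=(G+G^*)/2$ and $\im G=(G-G^*)/2i$. The Hermitian dilation of $Y\in\C^{p\times q}$ is
\[
 \widehat Y\define\begin{pmatrix}0&Y\\ Y^*&0\end{pmatrix}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $g_1,g_2,\dots$ are independent standard real Gaussian variables.

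\section{Singular values in large matrix spaces}\label{sec:general}

For $0<\gamma\le1$, the \emph{Marchenko--Pastur law} $\pi_\gamma$ has density
\[
 \frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi\gamma t}\quad\text{on }[t_-,t_+],\qquad t_\pm=(1\pm\sqrt\gamma)^2 .
\]
It has mean $1$. It is the limiting distribution of the squared singular values of a normalized Gaussian $p\times q$ matrix as $p/q\to\gamma$, see~\cite{MP}.

\begin{definition}
Let $T$ have law $\pi_\gamma$. For $\beta\in[0,1]$, choose $t_\beta\in[t_-,t_+]$ with $\Pr(T>t_\beta)=\beta$. For $\theta\in\{1,2\}$, set
\[
 L_{\gamma,\theta}(\beta)\define\frac{\E\big[T^{\theta/2}\,\mathbf 1_{\{T>t_\beta\}}\big]}{\E\,T^{\theta/2}} .
\]
\end{definition}

Thus $L_{\gamma,1}(\beta)$ is the share of the nuclear norm of a large Gaussian matrix that lies in its $\beta p$ largest singular values. The function $L_{\gamma,\theta}$ is concave, increases strictly from $0$ to $1$, and depends continuously on $\gamma$. It is $4$-Lipschitz, because $T\le4$, $\E T=1$ and $\E\sqrt T\ge1/2$.

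\begin{theorem}\label{thm:major}
There is an absolute constant $C_0$ with the following property. Let $\theta\in\{1,2\}$, $0<\eps\le1$ and $\gamma=p/q$. Every subspace $\V\subseteq\C^{p\times q}$ with $\dim\V\ge C_0\,\eps^{-84}q$ contains a matrix $Y\neq0$ such that
\begin{equation}\label{eq:major}
 \sum_{i\le k}\sigma_i(Y)^\theta\ \ge\ \big(L_{\gamma,\theta}(k/p)-\eps\big)\sum_{i\le p}\sigma_i(Y)^\theta\qquad\text{for all }k=1,\dots,p .
\end{equation}
\end{theorem}

Spaces of real, symmetric, Hermitian or block-diagonal matrices are special cases. We have not tried to optimize the exponent $84$.

The matrix $Y$ will be drawn from a suitable Gaussian measure on $\V$. Its singular values need not follow the Marchenko--Pastur law, and there is no closed formula for the law they do follow. We show that, after a perturbation of low rank, this law is close to one that obeys a certain inequality in the complex plane. We begin by showing that $\pi_\gamma$ is extremal under that inequality.

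\subsection{An extremal property of the Marchenko--Pastur law}

For a probability measure $\mu$ on $[0,\infty)$, define
\[
 w_\mu(z)\define\int\frac{s}{z-s}\,d\mu(s),\qquad z\in\Omega\define\C\setminus[0,\infty).
\]
The function $J(w)\define(1+w)(1+\gamma w)/w$ maps the punctured disc $0<\abs{w}<\gamma^{-1/2}$ conformally onto $\C\setminus[t_-,t_+]$. The usual quadratic equation for the Stieltjes transform of $\pi_\gamma$ says that
\begin{equation}\label{eq:inverse}
 \int\frac{t}{J(w)-t}\,d\pi_\gamma(t)=w\qquad\text{for }0<\abs{w}<\gamma^{-1/2}.
\end{equation}
The passage from a subordination function to a Markov kernel in the next proof is an idea of Biane~\cite{Biane}, who used it for free convolutions.

\begin{proposition}\label{pr:extremal}
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ with $\abs{w_\mu}\le\gamma^{-1/2}$ on $\Omega$. Then there are random variables $S$ and $T$ with laws $\mu$ and $\pi_\gamma$ such that
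\begin{equation}\label{eq:coupling}
 \E\big[S^{\theta/2}\mid T\big]=T^{\theta/2}\,h_\theta(T),\qquad\theta\in\{1,2\},
\end{equation}
where $h_1$ is nondecreasing and $h_2$ is constant. In particular, for all $\beta\in[0,1]$ and $u\ge0$,
\begin{equation}\label{eq:tail}
 \int\min\{s^{\theta/2},u\}\,d\mu(s)\ \le\ \beta u+\big(1-L_{\gamma,\theta}(\beta)\big)\int s^{\theta/2}\,d\mu(s).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the mean $m_1$ of $\mu$ is positive. Then $\im w_\mu(z)<0$ for $\im z>0$, and $-1<w_\mu(-x)<0$ for $x>0$. By the maximum principle, $0<\abs{w_\mu}<\gamma^{-1/2}$ on $\Omega$. Put $\omega\define J\circ w_\mu$. Since
\[
 \im J(w)=\big(\gamma-\abs{w}^{-2}\big)\im w ,
\]
the function $\omega$ maps the upper half-plane into itself. Moreover, $b(x)\define-\omega(-x)$ is positive for $x>0$, and $\omega(iy)/(iy)\to1/m_1$ as $y\to\infty$.

Fix $t>0$. The function $1/(\omega(z)-t)$ is analytic on $\Omega$, real on the negative axis, and maps the upper half-plane into the lower one. It is asymptotic to $m_1/z$ along the imaginary axis. By the characterization of Cauchy transforms, there is a positive measure $\rho_t$ of mass $m_1$ on $[0,\infty)$ with
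\[
 \frac1{\omega(z)-t}=\int\frac{d\rho_t(s)}{z-s}.
\]
It depends weakly continuously on $t$. Setting $z=-x$ gives
\[
 \int\frac{t}{x+s}\,d\rho_t(s)=\frac{t}{t+b(x)}\le1 .
\]
Letting $x\downarrow0$, we see that $\rho_t(\{0\})=0$ and that $(t/s)\,d\rho_t(s)$ has mass at most $1$. Put the missing mass at $0$ and call the resulting probability measure $K_t$. Then
\begin{equation}\label{eq:kernel}
 \int\frac{s}{z-s}\,dK_t(s)=\frac{t}{\omega(z)-t},\qquad\int s\,dK_t(s)=m_1t .
\end{equation}

Let $T$ have law $\pi_\gamma$, and let $S$ have conditional law $K_T$. By~\eqref{eq:kernel} and~\eqref{eq:inverse}, the law $\mu'$ of $S$ satisfies $w_{\mu'}=w_\mu$. So the finite measures $s\,d\mu'(s)$ and $s\,d\mu(s)$ coincide. As $\mu'$ and $\mu$ are probability measures, $\mu'=\mu$. The second identity in~\eqref{eq:kernel} is~\eqref{eq:coupling} for $\theta=2$.

Next we claim that $b(x)/x$ is nonincreasing. Put $a(x)\define\int(x+s)^{-1}dK_1(s)$. From~\eqref{eq:kernel} we get $1-xa(x)=1/(1+b(x))$, that is,
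\[
 \frac{x}{b(x)}=\frac1{a(x)}-x .
\]
The derivative of the right-hand side is $a(x)^{-2}\int(x+s)^{-2}dK_1(s)-1$. It is nonnegative by the Cauchy--Schwarz inequality, which proves the claim. Now use
$\sqrt s=\frac1\pi\int_0^\infty\frac{s}{x+s}\,x^{-1/2}dx$ and substitute $x=ty$:
\[
 \int\sqrt s\,dK_t(s)=\frac1\pi\int_0^\infty\frac{t}{t+b(x)}\,\frac{dx}{\sqrt x}
 =\sqrt t\cdot\frac1\pi\int_0^\infty\frac{1}{1+b(ty)/t}\,\frac{dy}{\sqrt y}.
\]
By the claim, the last integral is nondecreasing in $t$. This is~\eqref{eq:coupling} for $\theta=1$.

Finally, $h_\theta(t)$ and $\mathbf 1_{\{t>t_\beta\}}$ are both nondecreasing in $t$. Hence they are nonnegatively correlated under the probability measure proportional to $t^{\theta/2}d\pi_\gamma(t)$. By~\eqref{eq:coupling}, this means
\[
 \E\big[S^{\theta/2}\mathbf 1_{\{T>t_\beta\}}\big]\ge L_{\gamma,\theta}(\beta)\,\E\,S^{\theta/2}.
\]
Taking expectations in $\min\{S^{\theta/2},u\}\le u\mathbf 1_{\{T>t_\beta\}}+S^{\theta/2}\mathbf 1_{\{T\le t_\beta\}}$ yields~\eqref{eq:tail}.
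\end{proof}

\subsection{Gaussian matrices with arbitrary covariance}

Let $W=\sum_{a=1}^Ng_aW_a$ with $W_a\in\C^{p\times q}$. Its \emph{free model} is $W_\free\define\sum_aW_a\otimes s_a$, where $s_1,\dots,s_N$ are free standard semicircular elements of a $C^*$-algebra with a faithful tracial state $\tau$. Let $\mu_W$ be the spectral distribution of $W_\free W_\free^*$ with respect to $\frac1p\tr\otimes\,\tau$. Put
\[
 A_a\define\widehat W_a,\qquad\eta(X)\define\sum_aA_aXA_a .
\]
We use two standard facts, see \cite{BBH,HT}. First, $\norm{\widehat W_\free}\le2\norm{\eta(I)}^{1/2}$. Second, for $\im\zeta>0$ the matrix $G=(\mathrm{id}\otimes\tau)\big[(\zeta-\widehat W_\free)^{-1}\big]$ satisfies $\im G\prec0$ and the Dyson equation
\begin{equation}\label{eq:dyson}
 G^{-1}=\zeta I-\eta(G).
\end{equation}

The next lemma verifies the hypothesis of Proposition~\ref{pr:extremal}. The factorization of $G$ and the contraction $\Phi$ in its proof are taken from the stability analysis of Ajanki, Erd\H{o}s and Kr\"uger~\cite{AEK}.

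\begin{lemma}\label{le:disc}
For all $W_1,\dots,W_N\in\C^{p\times q}$, we have $\abs{w_{\mu_W}}\le\sqrt{q/p}$ on $\Omega$.
\end{lemma}

\begin{proof}
Write $z\in\Omega$ as $\zeta^2$ with $\im\zeta>0$. The off-diagonal blocks of $(\zeta-\widehat W_\free)^{-1}$ change sign under $(s_a)\mapsto(-s_a)$, so $G$ is block-diagonal. Write $G=G_1+G_2$, where $G_1$ and $G_2$ are supported in the diagonal blocks of sizes $p$ and $q$. The upper left block of the resolvent is $\zeta(z-W_\free W_\free^*)^{-1}$, and $\eta$ exchanges the two diagonal blocks. Thus~\eqref{eq:dyson} gives
\begin{equation}\label{eq:wtrace}
 p\,w_{\mu_W}(z)=\zeta\tr G_1-p=\tr\big(G_1\,\eta(G_2)\big).
\end{equation}

In each block, diagonalize $\re G$ and $-\im G\succ0$ simultaneously by a congruence. After rescaling, we obtain $G=QUQ^*$, where $Q$ is invertible and block-diagonal, $U=U_1+U_2$ is diagonal and unitary, and $H\define-\im U\succ0$. Define
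\[
 \Phi(X)\define Q^*\eta(QXQ^*)Q=\sum_a(Q^*A_aQ)\,X\,(Q^*A_aQ).
\]
This map preserves the semidefinite order and is self-adjoint for the Frobenius inner product. Equation~\eqref{eq:dyson} becomes $U^*=\zeta Q^*Q-\Phi(U)$. Its imaginary part is
\[
 H=(\im\zeta)\,Q^*Q+\Phi(H),
\]
so $\Phi(H)\preceq H$. Every Hermitian $X$ satisfies $-\lambda H\preceq X\preceq\lambda H$ for some $\lambda>0$, and then so do all iterates $\Phi^j(X)$. Hence the powers of $\Phi$ are bounded. Being self-adjoint, $\Phi$ is therefore a contraction in the Frobenius norm. By~\eqref{eq:wtrace},
\[
 p\,\abs{w_{\mu_W}(z)}=\abs{\tr(U_1\Phi(U_2))}\le\norm{U_1}_F\,\norm{U_2}_F=\sqrt{pq}.\qedhere
\]
\end{proof}

To return from the free model to $W$, we use the following comparison theorem.

\begin{proposition}[{Bandeira, Boedihardjo \& van Handel~\cite[Corollary~2.9]{BBH}}]\label{pr:BBH}
Let $A_1,\dots,A_N$ be Hermitian matrices, $X=\sum_ag_aA_a$ and $X_\free=\sum_aA_a\otimes s_a$. Let $v(X)^2$ be the norm of the covariance matrix of the entries of $X$, which equals the norm of the Gram matrix $(\tr A_aA_b)_{a,b}$. For every smooth compactly supported $f\colon\R\to\R$,
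\[
 \big\lVert\E f(X)-(\mathrm{id}\otimes\tau)f(X_\free)\big\rVert\le C\,v(X)^2\,\Big\lVert\sum_aA_a^2\Big\rVert\,\sum_{j=0}^6\norm{f^{(j)}}_{L^1}.
\]
\end{proposition}

Call $W_1,\dots,W_N$ \emph{contractive} if $\sum_aW_aW_a^*\preceq I$ and $\sum_aW_a^*W_a\preceq I$, or equivalently $\sum_aA_a^2\preceq I$. In this case
\begin{equation}\label{eq:fourth}
 \E\,\widehat W^4=\sum_{a,b}\big(A_a^2A_b^2+A_aA_b^2A_a+A_aA_bA_aA_b\big)\preceq3I .
\end{equation}
Indeed, the first two sums have norm at most $1$. The third is the product of the block row and the block column with entries $A_aA_b$, both of which are contractions.

\begin{lemma}\label{le:gauss}
Let $W_1,\dots,W_N$ be contractive, and suppose that $\norm{\sum_ax_aW_a}_F\le v\abs{x}$ for all $x\in\R^N$, where $0<v\le1$. For $\gamma=p/q$ and $\theta\in\{1,2\}$, define
\[
 \Delta\define\max_{0\le k\le p}\Big(\sum_{i>k}\sigma_i(W)^\theta-\big(1-L_{\gamma,\theta}(k/p)\big)\sum_{i}\sigma_i(W)^\theta\Big)\ge0 .
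\]
Then $\E\Delta\le Cv^{1/6}q$.
\end{lemma}

\begin{proof}
Write $\sigma_i=\sigma_i(W)$, $\mu=\mu_W$ and $L=L_{\gamma,\theta}$. For $u\ge0$, put $f_u(x)\define\min\{\abs{x},u\}^\theta$ and
\[
 \xi_u\define\sum_if_u(\sigma_i)-p\int f_u(\sqrt s)\,d\mu(s),\qquad\Xi\define\sup_{u\ge0}\abs{\xi_u}.
\]
By Lemma~\ref{le:disc}, inequality~\eqref{eq:tail} applies to $\mu$. For $k<p$ and $u=\sigma_{k+1}$, it gives
\begin{align*}
 \sum_{i>k}\sigma_i^\theta=\sum_if_u(\sigma_i)-ku^\theta
 &\le\big(1-L(k/p)\big)\,p\int s^{\theta/2}d\mu(s)+\Xi\\
 &\le\big(1-L(k/p)\big)\sum_i\sigma_i^\theta+2\Xi .
\end{align*}
Thus $\Delta\le2\Xi$, and it remains to estimate $\E\Xi$.

Let $R\ge2$ and $0<\delta\le1$. The measure $\mu$ is supported in $[0,4]$. So for $u\ge R$ we have $\abs{\xi_u-\xi_R}\le R^{-2}\sum_i\sigma_i^4$. By~\eqref{eq:fourth}, the expectation of this bound is at most $3pR^{-2}$.

Now let $u\le R$. Since $f_u$ is even and vanishes at $0$,
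\[
 2\xi_u=\tr f_u(\widehat W)-(\tr\otimes\,\tau)f_u(\widehat W_\free).
\]
Here we may replace $f_u$ by $f_u-u^\theta$, which is $2R$-Lipschitz, has compact support, and has $L^1$-norm at most $2R^3$. Convolving with a smooth bump function of width $\delta$ changes it by at most $2R\delta$. The result has derivatives of $L^1$-norm at most $CR^3\delta^{-6}$ up to order six. Since $v(\widehat W)^2\le2v^2$, Proposition~\ref{pr:BBH} yields
\[
 \abs{\E\xi_u}\le Cq\,(R\delta+R^3\delta^{-6}v^2).
\]

The vector of singular values is a $1$-Lipschitz function of the matrix in the Frobenius norm. Hence $\xi_u$ is a $2R\sqrt p\,v$-Lipschitz function of $(g_a)$, and the Gaussian Poincar\'e inequality gives $\E\abs{\xi_u-\E\xi_u}\le2Rqv$. Also, $u\mapsto\xi_u$ is $4Rp$-Lipschitz on $[0,R]$. Using a grid of mesh $\delta$ in $[0,R]$, we obtain
\[
 \E\Xi\le Cq\,\big(R^{-2}+R\delta+R^3\delta^{-6}v^2+R^2\delta^{-1}v\big).
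\]
The choice $R=2v^{-1/12}$ and $\delta=v^{1/4}$ proves the lemma.
\end{proof}

\subsection{Choosing the Gaussian measure}

Lemma~\ref{le:gauss} is useful only if its error is small compared to $\sum_i\sigma_i^\theta$. For $\theta=1$, the standard Gaussian measure on $\V$ need not have this property, since most of its variance may lie in a few rows. We therefore reweight rows and columns. This is a variant of the change of density of Lewis~\cite{Lewis}, whose extension to the nuclear norm is used in~\cite{NPS}. Factorizations of the form~\eqref{eq:factor} below occur in the work of Pisier and Ricard~\cite{PR}.

\begin{lemma}\label{le:position}
Let $\V\subseteq\C^{p\times q}$ have dimension $N\ge1$, and let $\theta\in\{1,2\}$ and $K\ge1$. There are a basis $E_1,\dots,E_N$ of $\V$ and orthogonal projections $P_1$ on $\C^p$ and $P_2$ on $\C^q$ such that
\begin{itemize}
\item[(i)] $Y\define\sum_ag_aE_a$ satisfies $\E\sum_i\sigma_i(Y)^\theta\ge q/3$;
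\item[(ii)] $\rank(I-P_1)+\rank(I-P_2)\le3q/K$;
\item[(iii)] the matrices $W_a\define P_1E_aP_2/(2K)$ are contractive, and $\norm{\sum_ax_aW_a}_F^2\le(q/N)\abs{x}^2$ for all $x\in\R^N$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\theta=2$, take a basis with $\re\tr(E_a^*E_b)=(q/N)\delta_{ab}$. Then $\E\norm{Y}_F^2=q$, and both $\sum_aE_aE_a^*$ and $\sum_aE_a^*E_a$ have trace $q$. Their spectral projections for the interval $[0,K]$ satisfy (ii) and (iii).

Let $\theta=1$. For a Hermitian matrix $D=\diag(D_1,D_2)$ with blocks of sizes $p$ and $q$, put $\Lambda_D(Z)\define D_1Z+ZD_2$. If $D\succ0$, then
\[
 \langle X,X'\rangle_D\define\re\tr\big(X^*\Lambda_D^{-1}(X')\big)
\]
is an inner product. Let $M(D)$ be its Gram matrix on a fixed basis of $\V$, and minimize
\[
 \Psi(D)\define\frac qN\log\det M(D)+\tr D\qquad\text{subject to }D\succeq I .
\]
Since $\langle X,X\rangle_D\ge\norm{X}_F^2/\tr D$, we have $\Psi(D)\to\infty$ as $\tr D\to\infty$. So a minimizer $D$ exists. Choose a basis of $\V$ with $\langle E_a,E_b\rangle_D=(q/N)\delta_{ab}$, and write
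\begin{equation}\label{eq:factor}
 E_a=D_1Z_a+Z_aD_2 .
\end{equation}
The block-diagonal matrix $B\define\sum_a\widehat Z_a^2\succeq0$ satisfies $\tr(DB)=\sum_a\langle E_a,E_a\rangle_D=q$. The derivative of $\Psi$ at $D$ in a block-diagonal Hermitian direction $H$ is $\tr H-\tr(HB)$. All directions $H\succeq0$ are feasible, so $B\preceq I$. That is, $Z_1,\dots,Z_N$ are contractive. The direction $H=I-D$ is feasible as well, which gives
\[
 \tr(D-I)\le\tr\big((D-I)B\big)\le q,\qquad\text{and hence}\qquad\tr D\le3q .
\]

Put $Z=\sum_ag_aZ_a$. Then $\widehat Y=D\widehat Z+\widehat ZD$, and therefore
\[
 \norm{Y}_*=\tfrac12\norm{\widehat Y}_*\ge\tfrac12\tr\big(\widehat Y\sgn\widehat Z\big)=\tr\big(D\abs{\widehat Z}\big).
\]
The functional $f\mapsto\E\tr(Df(\widehat Z))$ is integration against a positive measure on $\R$. Its second moment is $\tr(DB)=q$, and its fourth moment is at most $9q$ by~\eqref{eq:fourth}. By H\"older's inequality, its first absolute moment is at least $q^{3/2}/(9q)^{1/2}=q/3$. This proves (i).

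Let $P_1$ and $P_2$ be the spectral projections of $D_1$ and $D_2$ for $[0,K]$. Then (ii) follows from $\tr D\le3q$. We have
\[
 P_1E_aP_2=(P_1D_1)Z_aP_2+P_1Z_a(D_2P_2).
\]
So the block row and the block column formed by these matrices have norm at most $2K$, and the $W_a$ are contractive. In eigenbases of $D_1$ and $D_2$, with eigenvalues $d_i$ and $d_j'$, we have $\langle X,X\rangle_D=\sum_{i,j}\abs{X_{ij}}^2/(d_i+d_j')$. Thus $\norm{P_1XP_2}_F^2\le2K\langle X,X\rangle_D$, which gives the rest of~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:major}]
Write $L=L_{\gamma,\theta}$ and $N=\dim\V$. If $\sqrt\gamma\le\eps/8$, then
\[
 L(\beta)\le\beta\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2\le\beta+\eps ,
\]
and every matrix satisfies~\eqref{eq:major}. So assume $\sqrt\gamma>\eps/8$, and apply Lemma~\ref{le:position} with $K=24/(\gamma\eps)\le C\eps^{-3}$. Let $\ell$ be the sum of the ranks in (ii), so that $\ell/p\le\eps/8$.

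Let $\Delta$ be the variable of Lemma~\ref{le:gauss} for $W=P_1YP_2/(2K)$, with $v^2=q/N$. If $C_0$ is large enough, then
\[
 \E\big[4K^2\Delta\big]\le C\eps^{-6}(q/N)^{1/12}q\le C\,C_0^{-1/12}\eps q<\frac{\eps q}6\le\frac\eps2\,\E\sum_i\sigma_i(Y)^\theta .
\]
Fix a realization with $4K^2\Delta<\frac\eps2\sum_i\sigma_i(Y)^\theta$. In particular, $Y\ne0$. The matrix $Y'=P_1YP_2$ differs from $Y$ by a matrix of rank at most $\ell$, so $\sigma_{i+\ell}(Y)\le\sigma_i(Y')\le\sigma_i(Y)$. For $k\ge\ell$, since $L$ is $4$-Lipschitz,
\begin{align*}
 \sum_{i>k}\sigma_i(Y)^\theta\le\sum_{i>k-\ell}\sigma_i(Y')^\theta
 &\le\Big(1-L\Big(\frac{k-\ell}p\Big)\Big)\sum_i\sigma_i(Y')^\theta+4K^2\Delta\\
 &\le\big(1-L(k/p)+\eps\big)\sum_i\sigma_i(Y)^\theta .
\end{align*}
This is~\eqref{eq:major}. For $k<\ell$ we have $L(k/p)\le\eps/2$, and there is nothing to prove.
\end{proof}

\section{The threshold for uniform recovery}\label{sec:threshold}

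In this section $\X$ is one of the following spaces: $\R^{p\times q}$, $\C^{p\times q}$, or, with $p=q=n$, the real symmetric or the Hermitian matrices.

\begin{definition}
For $1\le r\le p$, let $\kappa(\X,r)$ be the largest dimension of $\ker A$ over all linear maps $A$ on $\X$ that satisfy~\eqref{eq:NSP} of order $r$. Let $\beta^*(\gamma)\in(0,1/2)$ be the solution of $L_{\gamma,1}(\beta)=1/2$.
\end{definition}

The least number of measurements for uniform recovery by nuclear norm minimization is then $\dim\X-\kappa(\X,r)$. Clearly $\kappa(\X,r)=0$ for $r\ge p/2$.

\begin{example}
For $\gamma=1$, the variable $\sqrt T/2$ has density $\frac4\pi\sqrt{1-x^2}$ on $[0,1]$. The interval $[\cos\phi,1]$ has probability $\frac2\pi(\phi-\sin\phi\cos\phi)$ and carries the share $\sin^3\phi$ of the mean. Setting $\sin^3\phi=1/2$ shows that $\beta^*(1)$ is the number $\beta^*$ in~\eqref{eq:betastar}. As $\gamma\to0$, the law $\pi_\gamma$ concentrates at $1$ and $\beta^*(\gamma)\to1/2$.
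\end{example}

\begin{theorem}\label{thm:threshold}
If $0<\eps\le1$ and $(\beta^*(p/q)+2\eps)\,p\le r\le p$, then
\begin{equation}\label{eq:kappa}
 \kappa(\X,r)<C_0\,\eps^{-84}q .
\end{equation}
Moreover, let $q\to\infty$ with $p/q\to\gamma\in(0,1]$ and $r/p\to\beta\in(0,1/2)$.
\begin{itemize}
\item[(i)] If $\beta\le\beta^*(\gamma)$, then
\[
 c\,\big(\beta^*(\gamma)-\beta\big)^2-o(1)\ \le\ \frac{\kappa(\X,r)}{\dim\X}\ \le\ 1-\Big(\frac{\beta}{\beta^*(\gamma)}\Big)^2+o(1).
\]
\item[(ii)] If $\beta>\beta^*(\gamma)$, then $\kappa(\X,r)=\Theta(q)$, with constants depending on $\beta$ and $\gamma$.
\end{itemize}
\end{theorem}

The lower bound in (i) comes from Gaussian maps and is in essence known from~\cite{OH}. We include the short argument because it also serves for (ii).

\begin{lemma}\label{le:gordon}
Let $\norm{\cdot}'$ and $\norm{\cdot}''$ be norms on a Euclidean space, both bounded by $\Lambda\abs{\cdot}$, and let $g$ be a standard Gaussian vector in this space. If $N\ge1$ and
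\[
 3\Lambda\sqrt N<\E\norm{g}'-2\,\E\norm{g}'',
\]
then there is a subspace of dimension $N$ in which every $y\neq0$ satisfies $2\norm{y}''<\norm{y}'$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a standard Gaussian linear map from $\R^N$ to the space. Gordon's inequalities~\cite{Gordon} state that
\[
 \E\min_{\abs{x}=1}\norm{\Gamma x}'\ge\E\norm{g}'-\Lambda\sqrt N,\qquad
 \E\max_{\abs{x}=1}\norm{\Gamma x}''\le\E\norm{g}''+\Lambda\sqrt N .
\]
So for some realization the minimum exceeds twice the maximum. This $\Gamma$ is injective, and its image is the desired subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The chord of the concave function $L_{\gamma,1}$ over $[\beta^*(\gamma),1]$ has slope at least $1/2$. Hence
\begin{equation}\label{eq:slope}
 \big\lvert L_{\gamma,1}(\beta)-\tfrac12\big\rvert\ge\tfrac12\abs{\beta-\beta^*(\gamma)}\qquad\text{for all }\beta\in[0,1],\ \gamma\in(0,1].
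\end{equation}
If $\dim\ker A\ge C_0\eps^{-84}q$, then Theorem~\ref{thm:major} and~\eqref{eq:slope} give a nonzero $Y\in\ker A$ with $\sum_{i\le r}\sigma_i(Y)\ge\frac12\norm{Y}_*$. This violates~\eqref{eq:NSP}. We have proved~\eqref{eq:kappa} and, since $\beta^*(\cdot)$ is continuous, the upper bound in (ii).

\emph{Upper bound in} (i). Fix $\lambda$ with $\beta<\lambda<\beta/\beta^*(\gamma)$. Let $\X'\subseteq\X$ consist of the matrices supported in the upper left $\lfloor\lambda p\rfloor\times\lfloor\lambda q\rfloor$ corner. If $A$ satisfies~\eqref{eq:NSP}, then so does its restriction to $\X'$. Since $\beta/\lambda>\beta^*(\gamma)$, inequality~\eqref{eq:kappa} gives $\dim(\ker A\cap\X')=O(q)$. Thus
\[
 \dim\ker A\le\dim\X-\dim\X'+O(q)=\big(1-\lambda^2+o(1)\big)\dim\X .
\]
Now let $\lambda$ tend to $\beta/\beta^*(\gamma)$.

\emph{Lower bound in} (i). Apply Lemma~\ref{le:gordon} to $\X$ with the Frobenius inner product, the norms $\norm{Y}'=\norm{Y}_*$ and $\norm{Y}''=\sum_{i\le r}\sigma_i(Y)$, and $\Lambda=\sqrt p$. By the theorem of Marchenko and Pastur, or Wigner's theorem in the self-adjoint cases, we have $\E\norm{g}'\ge cp\sqrt q$ for large $q$ and
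\[
 \E\norm{g}'-2\,\E\norm{g}''=\big(1-2L_{\gamma,1}(\beta)+o(1)\big)\,\E\norm{g}' .
\]
By~\eqref{eq:slope}, we may take $N\ge\big(c(\beta^*(\gamma)-\beta)^2-o(1)\big)pq$. This suffices, since $\dim\X\le2pq$ and every subspace is a kernel.

\emph{Lower bound in} (ii). Fix an integer $d$ with $(1-2\beta)\sqrt{d-1}\ge3$. The real symmetric matrices
\[
 R_j\define\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-j)},\qquad j=1,\dots,d,
\]
anticommute and square to the identity. So for $y\in\R^d$, all $2^d$ singular values of $R(y)\define\sum_jy_jR_j$ equal $\abs{y}$. Put $k=\lfloor p/2^d\rfloor$ and $s=\lceil r/2^d\rceil$, so that $s/k\to\beta$. To $x=(x[1],\dots,x[k])\in(\R^d)^k$ assign the matrix
\[
 Y(x)\define\diag\big(R(x[1]),\dots,R(x[k])\big),
\]
padded with zeros to an element of $\X$. Let $\norm{x}'$ be the sum of the numbers $\abs{x[i]}$, and let $\norm{x}''$ be the sum of the $s$ largest of them. If $2\norm{x}''<\norm{x}'$, then $Y(x)$ satisfies the inequality in~\eqref{eq:NSP}.

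Both norms are bounded by $\sqrt k\,\abs{x}$. The length of a standard Gaussian vector in $\R^d$ has variance at most $1$, and hence mean $a\ge\sqrt{d-1}$. Therefore $\E\norm{g}'=ka$ and
\[
 \E\norm{g}''\le sa+\sum_{i=1}^k\E\big(\abs{g[i]}-a\big)_+\le sa+k/2 .
\]
It follows that $\E\norm{g}'-2\,\E\norm{g}''\ge(k-2s)a-k\ge k$ for large $q$. Lemma~\ref{le:gordon} applies for every $N<k/9$, and $k=\Theta(q)$.
\end{proof}

\begin{remark}
The last construction turns the block-linear NSP of order $s$ with Euclidean inner norm, see~\cite{HMPT}, into the matrix NSP of order $2^ds$. That long blocks allow $s/k$ to approach $1/2$ is due to Stojnic et al.~\cite{SPH}. The block structure matters here: for $\beta>\beta^*(\gamma)$, even a one-dimensional kernel violates~\eqref{eq:NSP} with probability tending to one if it is chosen uniformly at random. The construction also shows that the dimension required in Theorem~\ref{thm:major} cannot be lowered to $o(q)$.
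\end{remark}

\section{Comparison of the NSPs and further consequences}\label{sec:compare}

\subsection{The effect of semidefiniteness}

We return to $\X=\sym^n$. The following is the real version of a construction for Hermitian matrices, and we repeat the proof for convenience.

\begin{proposition}[Chen et al.~\cite{Chen}]\label{pr:psd}
For $2r<n$, there is a subspace of $\sym^n$ of dimension $\binom{n-2r}2$ in which every nonzero matrix has at least $r+1$ positive and $r+1$ negative eigenvalues. A map with this kernel satisfies~\eqref{eq:NSPpsd} of order $r$.
\end{proposition}

\begin{proof}
Require the diagonal to vanish. On each antidiagonal, require the entries above the diagonal to lie in the kernel of a Vandermonde matrix with $r$ rows and distinct nodes. An antidiagonal of length $l$ contributes $\max\{\lfloor l/2\rfloor-r,0\}$ dimensions, and these numbers add up to $\binom{n-2r}2$.

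The first nonzero antidiagonal of a matrix in this space has at least $r+1$ nonzero entries above the diagonal. The rows and columns of $r+1$ of them determine a principal submatrix of size $2r+2$. It is antitriangular with nonzero antidiagonal, hence nonsingular, and it has a principal zero block of size $r+1$. So its signature is $(r+1,r+1)$, and interlacing finishes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $m(n,r)$ and $m_+(n,r)$ be the least numbers of measurements on $\sym^n$ for which \eqref{eq:NSP} and \eqref{eq:NSPpsd} of order $r$ can hold. If $n\to\infty$ and $r/n\to\beta\in(0,1/2)$, then
\[
 \frac{m_+(n,r)}{\dim\sym^n}\le4\beta(1-\beta)+o(1),\qquad
 \frac{m(n,r)}{\dim\sym^n}\ge\min\Big\{1,\frac{\beta}{\beta^*}\Big\}^2-o(1).
\]
In particular, $m(n,r)-m_+(n,r)=\Theta(n^2)$ for $0.234<\beta<1/2$.
\end{corollary}

\begin{proof}
The two bounds follow from Proposition~\ref{pr:psd} and Theorem~\ref{thm:threshold}. The second is larger than the first if $\beta>4(\beta^*)^2/(1+4(\beta^*)^2)=0.2339\ldots$.
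\end{proof}

For instance, at $r=0.3\,n$ semidefinite recovery asymptotically needs at most $84\%$ of the $\binom{n+1}2$ measurements, while~\eqref{eq:nuc} needs all but $O(n)$ of them. The kernel in Proposition~\ref{pr:psd} contains no nonzero matrix of rank at most $2r$. So the same $84\%$ determine every symmetric matrix of rank $r$ by rank minimization, and the loss is caused by the convex relaxation alone. Table~\ref{tab:overview} summarizes this.

\begin{table}[ht]
\caption{Largest kernel dimension that permits uniform recovery in $\sym^n$ at rank $\beta n$.}\label{tab:overview}
\centering
\begin{tabular}{lccl}
\toprule
Decoder & $0<\beta<\beta^*$ & $\beta^*<\beta<1/2$ & Reference\\
\midrule
Rank minimization & $\Theta(n^2)$ & $\Theta(n^2)$ & Prop.~\ref{pr:psd}\\
Nuclear norm, $X\succeq0$ & $\Theta(n^2)$ & $\Theta(n^2)$ & \cite{Chen}, Prop.~\ref{pr:psd}\\
Nuclear norm & $\Theta(n^2)$ & $\Theta(n)$ & Thm.~\ref{thm:threshold}\\
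\bottomrule
\end{tabular}
\end{table}

\subsection{Convex functions of the spectrum}

The case $\theta=2$ of Theorem~\ref{thm:major} controls all convex functions of the squared singular values at once.

\begin{corollary}\label{cor:convex}
Let $q\to\infty$ and $p/q\to\gamma\in(0,1]$, and let $\V_q\subseteq\C^{p\times q}$ be subspaces with $\dim\V_q/q\to\infty$. There are $Y_q\in\V_q$ with $\norm{Y_q}_F^2=p$ such that
\[
 \liminf_{q\to\infty}\ \frac1p\sum_{i=1}^p\varphi\big(\sigma_i(Y_q)^2\big)\ge\int\varphi\,d\pi_\gamma
\]
for every continuous convex function $\varphi\colon[0,\infty)\to\R$.
\end{corollary}

\begin{proof}
Take $Y_q$ from Theorem~\ref{thm:major} with $\theta=2$ and $\eps=\eps_q\to0$, normalize it, and put $x_i=\sigma_i(Y_q)^2$. For $u\ge0$, let $\beta=\Pr(T>u)$ and $k=\lfloor\beta p\rfloor$. Then
\[
 \frac1p\sum_i(x_i-u)_+\ge\frac1p\sum_{i\le k}(x_i-u)\ge L_{\gamma,2}(\beta)-\beta u-o(1)=\E(T-u)_+-o(1).
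\]
Since the $x_i$ and $T$ have mean $1$, the same bound holds for $(u-x)_+$, and equality holds for affine functions. Every $\varphi$ is the sum of an affine function and of integrals, against positive measures, of $(u-x)_+$ over $u\le1$ and of $(x-u)_+$ over $u>1$. Fatou's lemma completes the proof.
\end{proof}

\begin{example}\label{ex:page}
For $\varphi(x)=-\sqrt x$ and $p=q=n$, we find in every space of dimension $N$ with $N/n\to\infty$ a nonzero matrix with
\[
 \norm{Y}_*\le\Big(\frac8{3\pi}+o(1)\Big)\sqrt n\,\norm{Y}_F .
\]
Next, regard $Y/\norm{Y}_F$ as a unit vector of $\C^p\otimes\C^q$. Its entanglement entropy is the Shannon entropy of the numbers $\sigma_i(Y)^2/\norm{Y}_F^2$. Since $\int x\log x\,d\pi_\gamma(x)=\gamma/2$, the spaces $\V_q$ contain unit vectors of entropy at most
\[
 \log p-\frac{p}{2q}+o(1).
\]
This is Page's value~\cite{Page} for the mean entropy of a random unit vector. Random subspaces are the standard source of highly entangled subspaces~\cite{HLW}. Once the dimension is much larger than $q$, no other construction can keep all its states above Page's value by a fixed margin.
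\end{example}

\section{Conclusion and open questions}\label{sec:conclusion}

We have shown that the Marchenko--Pastur law is extremal for the singular values in all sufficiently large matrix spaces. For nuclear norm minimization, this identifies $\beta^*(\gamma)$ as the relative rank beyond which no design of the measurements saves a positive fraction of them. Under a semidefinite constraint, such savings persist up to relative rank $1/2$.

Below the threshold, the exact fraction that can be saved remains unknown. As $\beta$ increases to $\beta^*(\gamma)$, our upper bound on it decays linearly and our lower bound quadratically. We expect the quadratic rate to be correct, but have not proved this. It is also open whether the gap in Corollary~\ref{cor:gap} persists for all $\beta>0$.

Above the threshold, the dependence on $\eps$ in~\eqref{eq:kappa} is presumably far from optimal. It would be interesting to know the order of $\kappa(\sym^n,r)$ at $r=\lfloor\beta^*n\rfloor$, and in particular whether it is still linear in $n$.

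\end{document}
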